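# A sharp smoothness threshold for the dense rate of covariate-adjusted mean estimation in Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Covariate adjustment, Functional data, Minimax lower bound, Phase transition, Uniform convergence

**Abstract**

From $n$ curves with $m$ observations each, weighted local linear smoothers estimate a twice differentiable covariate-adjusted mean at the uniform rate $\{\log n/(nm)\}^{1/3}+(\log n/n)^{2/5}$. We determine how far this rate can be improved by using the covariance, in the Gaussian model with uniform random design. If the covariance is nonzero, smooth in time, and of smoothness $\alpha>12/7$ in the covariate, no estimator improves the rate for any $m$, even when the covariance is known. The threshold $12/7$ is sharp. For each $0<\alpha<2$ we prove a lower bound with up to five regimes in $m$, valid at every such covariance of smoothness $\alpha$. It is attained up to logarithms at known finite-rank covariances whose range is uniformly rough in the covariate. For $m\le(n/\log^4n)^{2\alpha}$, it is attained up to constants when only the class of these covariances is known. In an explicit example, every weighing scheme then loses a power of $n$. The results extend to every integer smoothness $\beta\ge2$ of the mean.

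## 1. Introduction

Convergence rates for the mean of functional data typically improve with the number of observations per curve up to a critical point, and depend only on the number of curves beyond it. This picture was developed by Yao *et al.* [21], Li and Hsing [11], Cai and Yuan [4] and Zhang and Wang [22]. Recent minimax results for models without a covariate include those of Berger *et al.* [3], Gupta and Sriperumbudur [8] and Patilea and Saidi [14].

Jiang and Wang [9] and Liebl [12] allowed the mean and covariance to depend nonparametrically on a subject-level covariate. Yan *et al.* [20] derived uniform rates for this model under a general weighing scheme. We study its Gaussian version,

$$Y_{ij}=\mu(T_{ij},Z_i)+U_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}$$

The times $T_{ij}$ and covariates $Z_i$ are uniform on $[0,1]$, and $\varepsilon_{ij}\sim\mathcal N(0,1)$. Given $Z_i=z$, the process $U_i$ is centered Gaussian with bounded covariance $G(s,t,z)$. The pairs $(Z_i,U_i)$, the times and the errors are mutually independent.

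With optimal bandwidths, Theorem 1 of [20] gives the rate $\{\log n/(nm)\}^{1/3}+(\log n/n)^{2/5}$. The second term, the *dense rate*, is Stone's [17] rate for regression on $Z$. A random intercept shows that it is optimal in the worst case over $G$. However, that theorem assumes no smoothness of $G$, and its estimator does not use $G$. This leaves open at which covariances the dense rate is a real barrier, and how much can be gained at the others.

We answer these questions in terms of the smoothness $\alpha$ of $G$ in $z$, for nonzero covariances that are smooth in time. For $\alpha>12/7$ the barrier holds at each such covariance, whatever its rank. For $\alpha<12/7$ it can fail, and we find the best possible rate at a known covariance for every $m$, up to logarithms. The reason for the failure is that the random effects can hide a change of the mean only if it lies in the range of $G(\cdot,\cdot,z)$ for each $z$. When that range is rougher in $z$ than the mean, a smooth change can do so only approximately. The value $12/7$ comes from rare triples of subjects with very close covariates.

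Several ingredients have precedents. Jones *et al.* [10] describe how a noise-free subspace improves generalized least squares in parametric regression. A rough regressor can identify a slope in the presence of a smoother confounder; see Paciorek [13] and the consistency theory of Datta and Stein [5]. Close design points and randomized nuisance functions are central to variance estimation under random design [1,6,16]. Subtracting an interpolant before averaging at random points goes back to Bakhvalov [2]. To our knowledge, the threshold and rates below are new.

Section 2 presents the estimators and the main results. Section 3 works out an example, and Section 4 discusses limitations. The precise conditions and all proofs are in the Appendix.

## 2. Methodology

Fix an integer $\beta\ge2$ and $L>0$. Let $\mathcal M$ consist of the functions $\mu\in C^\beta([0,1]^2)$ whose partial derivatives of orders $0,\dots,\beta$ are bounded by $L$. The setting of [20] corresponds to $\beta=2$. Write $\ell=\log n$ and $N=nm$, and let $\mathcal P$ be the space of univariate polynomials of degree less than $\beta$.

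### 2.1. Estimation procedure

For a bounded function $\phi$ on $[0,1]$, put

$$Y_i(\phi)=\frac1m\sum_{j=1}^m\phi(T_{ij})Y_{ij},\qquad \mu_\phi(z)=\int_0^1\phi(t)\mu(t,z)\,dt.$$

Let $h$ be a negative power of two, and call the dyadic intervals of length $h$ *windows*. On each time window, take the first $\beta$ Legendre polynomials, orthonormal for the uniform distribution on that window. Extend them by zero and divide them by $h$, and let $\Phi$ be the resulting collection. Given estimates of the $\mu_\phi$, we use

$$\widehat\mu(t,z)=\sum_{\phi\in\Phi}h\phi(t)\widehat\mu_\phi(z), \tag{2}$$

truncated to $[-L,L]$. The *basic estimator* obtains $\widehat\mu_\phi$ by fitting an element of $\mathcal P$ to the points $(Z_i,Y_i(\phi))$ by least squares on each covariate window.

The *refined estimator* is designed for finite rank, that is, $U_i(t)=\Psi(t,Z_i)^{\mathrm T}\xi_i$ with $\xi_i\in\mathbb R^d$. Write $\Psi_\phi(z)=\int\phi(t)\Psi(t,z)\,dt$. We suppose that there are known bounded functions $\phi_0,\dots,\phi_d$ such that $\Psi_{\phi_1},\dots,\Psi_{\phi_d}$ are the coordinate vectors of $\mathbb R^d$ and $\theta=\Psi_{\phi_0}$ is rough of order $\alpha$. Set

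$$x_i=(Y_i(\phi_1),\dots,Y_i(\phi_d))^{\mathrm T},\qquad u=(\mu_{\phi_1},\dots,\mu_{\phi_d})^{\mathrm T}.$$

Let $\sigma_\phi=m^{-1/2}$ for $\phi_0,\dots,\phi_d$, and $\sigma_\phi=(mh)^{-1/2}$ for $\phi\in\Phi$.

Choose dyadic lengths $b\le\lambda\ll h$. Dyadic intervals of these lengths are called *cells* and *blocks*, respectively. In every window and block, fix $\beta$ dyadic subintervals with disjoint closures, always in the same relative position, and call them its *zones*. Split the subjects into three groups of nearly equal size.

**Step 1: removing the random effects.** Let $\phi\in\Phi\cup\{\phi_0\}$. If $G$ is known, put $\widehat\Psi_\phi=\Psi_\phi$. Otherwise, divide $[0,1]$ into equal bins of length of order $\sigma_\phi^{1/\alpha}$. On each bin, use group 1 to minimize

$$\sum_i\frac{\{Y_i(\phi)-q(Z_i)-p(Z_i)^{\mathrm T}x_i\}^2}{1+|x_i|^2},\qquad q\in\mathcal P,\quad p\in\mathcal P^d, \tag{3}$$

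and let $\widehat\Psi_\phi$ be the minimizing $p$. Put $\vartheta=\widehat\Psi_{\phi_0}$ and $S_i(\phi)=Y_i(\phi)-\widehat\Psi_\phi(Z_i)^{\mathrm T}x_i$.

**Step 2: estimating $u$.** Up to a small error, $S_i(\phi_0)$ equals $(\mu_{\phi_0}-\vartheta^{\mathrm T}u)(Z_i)$, so the fine oscillations of $\vartheta$ reveal $u$. Given a probability measure $Q_J$ on a cell $J$, let $\vartheta^\perp$ be the componentwise residual of $\vartheta$ after projection on $\mathcal P$ in $L^2(Q_J)$. Define

$$g_J=M_J^{-1}\vartheta^\perp,\qquad M_J=\int\vartheta^\perp(\vartheta^\perp)^{\mathrm T}dQ_J. \tag{4}$$

For the $k$th zone of a window we now define an $\mathbb R^d$-valued linear map $\mathcal L_k$ of an array $(y_i)$. A function $f$ is identified with the array $(f(Z_i))$.

* *Unknown $G$.* Let $Q_J$ be the empirical distribution of the group 2 covariates in $J$. Average $g_J(Z_i)y_i$ over these subjects, and then average over the cells of the zone.
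* *Known $G$.* Let $Q_J$ be uniform, and put $g=g_J$ on $J$. A block is *active* if each of its zones contains a group 1 covariate. On an active block, let $\Pi y\in\mathcal P$ interpolate $y$ at the leftmost such covariate in each zone. Let $\mathcal A$ be the union of the active blocks in the $k$th zone of the window. Average $g(Z_i)\{y_i-\Pi y(Z_i)\}$ over the group 2 subjects with $Z_i\in\mathcal A$.

On each window, $\widehat u\in\mathcal P^d$ is the solution of

$$\mathcal L_k\{S(\phi_0)+\vartheta^{\mathrm T}\widehat u\}=0,\qquad k=1,\dots,\beta. \tag{5}$$

**Step 3: smoothing.** Apply the basic estimator to group 3, with $Y_i(\phi)$ replaced by $S_i(\phi)+\widehat\Psi_\phi(Z_i)^{\mathrm T}\widehat u(Z_i)$.

If a required matrix is singular or an average is empty, set $\widehat\mu=0$.

### 2.2. Asymptotic results

For a class $\mathcal G$ of covariances, let

$$R_n(\mathcal G)=\inf_{\widehat\mu}\sup_{G\in\mathcal G}\sup_{\mu\in\mathcal M}E\|\widehat\mu-\mu\|_\infty.$$

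Thus $R_n(G)=R_n(\{G\})$ is the minimax risk when $G$ is known. Define

$$r_n(v)=\max\left[(\ell/N)^{\beta/(2\beta+2)},\ \min\left\{(\ell/n)^{\beta/(2\beta+1)},\,v\right\}\right].$$

For $\beta=2$, the rate of [20] is $r_n(1)$. For $0<\alpha\le\beta$, put $A=\beta(\beta+4)$ and

$$\kappa=\frac{\beta(\beta-\alpha)}{2\beta^2+\beta-\alpha},\qquad \tau=\frac{\beta(\beta+1)(\beta-\alpha)}{\beta^2+\beta-\alpha},$$

$$v_n=(\ell/N)^\kappa,\qquad v_n^*=\max\left\{N^{-\kappa},\ (n^{\beta+1}m^{1/2})^{-\kappa},\ n^{-\tau}\right\}.$$

All results concern model (1), under conditions stated in the Appendix. Condition (G1) asks that one nonzero section $G(\cdot,t_0,\cdot)$ be smooth in time and $\alpha$-smooth in the covariate. Condition (G2) is the finite-rank structure of Section 2.1 with $\alpha$-smooth $\Psi$. Condition (G3) says that $\theta$ is rough of order $\alpha$ on every interval.

**Theorem 1.** *Let $0<\alpha\le\beta$, and let $G$ be any covariance satisfying (G1). There is $c>0$ such that, for all large $n$, all $m\ge1$ and every estimator, which may depend on $G$,*

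$$\sup_{\mu\in\mathcal M}P\left\{\|\widehat\mu-\mu\|_\infty\ge c\,r_n\big(\max\{v_n,\ell^{-A}v_n^*\}\big)\right\}\ge\frac12.$$

**Theorem 2.** *Let $0<\alpha<\beta$, and let $G$ be known and satisfy (G2) and (G3). Then, for all large $n$ and all $m\ge1$,*

$$R_n(G)\le C\,r_n(\ell^Av_n^*).$$

For every $0<\alpha<\beta$, Section 3 gives a covariance satisfying all three conditions. Hence, up to logarithms, $r_n(v_n^*)$ is the best rate possible at a known covariance satisfying (G1). Comparing $\tau$ with the dense exponent gives the threshold.

**Corollary 1.** *Let $\alpha^*=2\beta(\beta+1)/(2\beta+3)$, so that $\alpha^*=12/7$ when $\beta=2$.*

*(i) If $\alpha^*<\alpha\le\beta$, every $G$ satisfying (G1) has $R_n(G)\asymp r_n(1)$, uniformly in $m$. At $\alpha=\alpha^*$ this holds up to a power of $\log n$.*

*(ii) If $0<\alpha<\alpha^*$, then $\tau>\beta/(2\beta+1)$, and some $G$ satisfying (G1) has $R_n(G)=n^{-\tau+o(1)}$ whenever $m$ exceeds a sufficiently large power of $n$.*

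Over a polynomial range of $m$, the covariance need not be known and the logarithms match.

**Theorem 3.** *Let $0<\alpha<\beta$, and let $\mathcal G$ be the class of covariances satisfying (G2) and (G3) with given $\alpha,d,B,\phi_0,\dots,\phi_d$. If $m\le(n/\log^4n)^{2\alpha}$, then $R_n(\mathcal G)\le Cr_n(v_n)$ for all large $n$. Consequently, in this range of $m$, every $G\in\mathcal G$ that satisfies (G1) has*

$$R_n(G)\asymp R_n(\mathcal G)\asymp r_n(v_n).$$

## 3. An example

The simulations in [20] use sinusoidal eigenfunctions whose phase is linear in the covariate. We keep one sinusoid and give it a rough phase. For $0<\alpha<\beta$ and an integer $K\ge2$, let

$$\theta(z)=\sum_{j\ge0}K^{-j\alpha}\cos(2\pi K^jz),\qquad \Psi(t,z)=\sin\pi t+\theta(z)\cos\pi t, \tag{6}$$

and $G(s,t,z)=\Psi(s,z)\Psi(t,z)$.

**Proposition 1.** *If $K$ is large enough, this $G$ satisfies (G1)–(G3). Consider any weighted local polynomial smoother with a symmetric product kernel, set to zero where the fit is not unique. Its subject weights and bandwidths may be arbitrary functions of $n,m,G,Z_1,\dots,Z_n$. For all large $n$ and all $m$,*

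$$\sup_{\mu\in\mathcal M}P\{\|\widehat\mu-\mu\|_\infty\ge c\,r_n(1)\}\ge\frac14.$$

Take $\beta=2$, $\alpha=1$ and $m\asymp n^\gamma$. The table gives the exponent $e$ in the rate $n^{-e+o(1)}$ for this example.

| Range of $\gamma$ | Best weighing scheme | Minimax, $G$ known |
|---|---|---|
| $0\le\gamma\le1/5$ | $(1+\gamma)/3$ | $(1+\gamma)/3$ |
| $1/5\le\gamma\le4/5$ | $2/5$ | $2/5$ |
| $4/5\le\gamma\le4$ | $2/5$ | $2(1+\gamma)/9$ |
| $4\le\gamma\le24/5$ | $2/5$ | $(6+\gamma)/9$ |
| $\gamma\ge24/5$ | $2/5$ | $6/5$ |

Here the dense regime is only an intermediate plateau. For $\gamma<2$, Theorem 3 attains the last column with $G$ unknown.

For smoother means, the gain is compatible with the twice differentiable covariance of condition (A6) in [20]. With $\beta=3$, $\alpha=9/4$ and $m=n^4$, the function $\theta$ is in $C^2$. The minimax exponent is then $3/5$ with $G$ unknown, whereas the dense exponent is $3/7$.

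## 4. Discussion

Under (G1), the mean rate of [20] cannot be improved at any single covariance when $\alpha>12/7$. Below that value, Theorems 1 and 2 give the largest possible improvement up to logarithms.

The lower bound allows any rank. The improved upper bounds require exact finite rank, uniform roughness, and knowledge of the parameters of the class. For $\beta=2$ and unknown $G$, Theorem 3 gives a polynomial gain for suitable $m$ whenever $1/10<\alpha<8/5$. We have not determined the rate for unknown $G$ when $m>(n/\log^4n)^{2\alpha}$, so the sharpness of $12/7$ is established only for known $G$. The exact logarithms in the last two regimes also remain open.

## Appendix

### Conditions

A function $F$ from $[0,1]$ to a Banach space is *$\alpha$-smooth with constant $B$* if $\|F\|_\infty\le B$ and, for every $b\in(0,1]$, there is $F_b\in C^\beta$ with

$$\|F-F_b\|_\infty\le Bb^\alpha,\qquad \|F_b^{(\beta)}\|_\infty\le Bb^{\alpha-\beta}.$$

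Functions in the Hölder class $C^\alpha$ have this property, by extension and convolution with a kernel of order $\beta$.

**Condition for the lower bound**

(G1) For some $t_0\in[0,1]$, the map $z\mapsto G(\cdot,t_0,z)$ is $\alpha$-smooth with values in $C^{\beta+1}[0,1]$, and $G(t_0,t_0,\cdot)$ is not identically zero.

**Conditions for the upper bounds**

(G2) $G(s,t,z)=\Psi(s,z)^{\mathrm T}\Lambda(z)\Psi(t,z)$, where $\Lambda(z)$ is a symmetric $d\times d$ matrix with eigenvalues in $[1/B,B]$. The map $z\mapsto\Psi(\cdot,z)$ is $\alpha$-smooth with constant $B$ and values in $C([0,1];\mathbb R^d)$. For bounded functions $\phi_1,\dots,\phi_d$, each $\Psi_{\phi_k}(z)$ is the $k$th coordinate vector.

(G3) For a bounded function $\phi_0$, the function $\theta=\Psi_{\phi_0}$ satisfies

$$\frac1{|J|}\int_J\{a^{\mathrm T}\theta(z)-q(z)\}^2dz\ge B^{-1}|J|^{2\alpha}$$

for every interval $J\subset[0,1]$, unit vector $a\in\mathbb R^d$ and $q\in\mathcal P$.

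### Auxiliary results and proofs

Below, $n$ is large and $\sigma=m^{-1/2}$. Positive constants $c,C$ and all $o(1)$ terms are uniform in $m$ and $\mu$. Under (G2) and (G3), the upper bounds are also uniform over $\mathcal G$.

For $\alpha<\beta$, we associate with an accuracy $\delta$ the lengths

$$h=\delta^{1/\beta},\qquad b=\delta^{1/(\beta-\alpha)}. \tag{A.1}$$

They satisfy

$$\delta b^\alpha=b^\beta,\qquad hb^{2\beta}=\delta^{1/\kappa},\qquad hb^\beta=\delta^{(\beta+1)/\tau}. \tag{A.2}$$

Both $1/\kappa$ and $(\beta+1)/\tau$ exceed $1/\beta$, and $\tau<\beta$. We write $\bar\sigma=\max(\sigma,b^\beta)$.

**Lemma A.1.** *Let $F$ be $\alpha$-smooth and $h^\beta\asymp b^{\beta-\alpha}$. Then $\|F_b^{(j)}\|_\infty\le Ch^{-j}$ for $0\le j\le\beta$. If $\alpha<\beta$ and $0<j<\beta$, then $\|F_b^{(j)}\|_\infty=o(h^{-j})$ as $b\to0$.*

*Proof.* The Landau–Kolmogorov inequality

$$\|f^{(j)}\|_\infty\le C\big(\|f\|_\infty+\|f\|_\infty^{1-j/\beta}\|f^{(\beta)}\|_\infty^{j/\beta}\big)$$

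extends to Banach-valued functions through linear functionals. It gives the first claim, and hence $\|F_{\sqrt b}^{(j)}\|_\infty\le Ch^{-j/2}$. For the second claim, apply it to $F_b-F_{\sqrt b}$, whose norm is $O(b^{\alpha/2})$ and whose $\beta$th derivative is $O(h^{-\beta})$. □

The next lemma constructs a small smooth random function that hides any sufficiently small perturbation, however rough it is in $z$.

**Lemma A.2.** *Let $\alpha<\beta$, let $h,b$ be as in (A.1), and suppose that*

$$n^{-\beta+c}\le\delta\le\ell^{-A}\max\{(n^{\beta+1}/\sigma)^{-\kappa},\,n^{-\tau}\}.$$

*There is a random function $W$, independent of the design, random effects and errors, with the following properties.*

*(i) $\|W\|_{C^\beta}+\delta^{-1}\|W\|_\infty\to0$ in probability.*

*(ii) Let $f$ be bounded. Let $\Delta(t,z)$ vanish for $z$ outside an interval $H$ of length $h$, with $\sup_z\|\Delta(\cdot,z)\|_{C^{\beta+1}}\le Cb^\beta$. The total variation distance between the laws of the data under the random means $W+f$ and $W+f+\Delta$ tends to zero, uniformly in $f$, $\Delta$ and $H$.*

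*Proof.* Let $\zeta$ be a $\beta$-fold integrated Brownian motion plus $\sum_{l=0}^\beta\gamma_lt^l/l!$, where the $\gamma_l$ are independent standard normal variables. The norm $\|\zeta\|_{C^\beta}$ has Gaussian tails. By the Cameron–Martin formula [19], the Kullback–Leibler divergence between the laws of $\zeta+F$ and $\zeta$ is

$$\frac12\sum_{l=0}^\beta F^{(l)}(0)^2+\frac12\int_0^1\{F^{(\beta+1)}\}^2\le C\|F\|_{C^{\beta+1}}^2. \tag{A.3}$$

Let $\chi$ be smooth, equal to one on $[-1,1]$ and supported in $(-2,2)$. With independent copies $\zeta_{jkl}$ of $\zeta$, define

$$W(t,z)=\ell^{-2}\sum_{j:\,n^{-4}\le2^{-j}\le h}\ \sum_{k=0}^{2^j}\ \sum_{l=0}^{\beta-1}2^{-j\beta}\zeta_{jkl}(t)(2^jz-k)^l\chi(2^jz-k).$$

There are $O(\ell)$ levels $j$, and each has boundedly many nonzero terms at any $z$. With probability tending to one, all $\|\zeta_{jkl}\|_{C^\beta}$ are at most $C\ell^{1/2}$. Then $\|W\|_{C^\beta}\le C\ell^{-1/2}$ and $\|W\|_\infty\le C\ell^{-3/2}\delta$, which proves (i).

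For (ii), let $Z_{i,l}$ be the $l$th nearest neighbor of $Z_i$ among the other covariates. Put

$$\rho_{il}=|Z_i-Z_{i,l}|,\qquad D_i=\rho_{i1}\cdots\rho_{i\beta}.$$

Since $nh\ge n^c$, with probability tending to one we have $n^{-3}\le\rho_{i\beta}\le h$ for all $i$. Condition on such a design.

For each $i$, choose $j$ with $\rho_{i\beta}/8<2^{-j}\le\rho_{i\beta}/4$, and put $k=\lfloor2^jZ_i\rfloor$. This pair occurs in $W$. The support of $\chi(2^jz-k)$ lies within distance $3\cdot2^{-j}<\rho_{i\beta}$ of $Z_i$. Consequently, each pair $(j,k)$ is chosen by at most $\beta$ subjects, and the function

$$\chi_i(z)=\chi(2^jz-k)\prod_{l=1}^{\beta-1}\frac{z-Z_{i,l}}{Z_i-Z_{i,l}}$$

equals one at $Z_i$ and zero at every other covariate. In the variable $y=2^jz-k$, each numerator is $2^{-j}(y-y_l)$ with $|y_l|\le9$. Thus $\chi_i$ is a linear combination of the functions $2^{-j\beta}y^l\chi(y)$, $l<\beta$, with coefficients bounded by $C/D_i$.

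Let $\mathcal I=\{i:Z_i\in H,\ D_i>\sigma\}$ and $V(t,z)=\sum_{i\in\mathcal I}\Delta(t,Z_i)\chi_i(z)$. We pass from $W+f$ to $W+f+\Delta$ through $W+f+V$.

Adding $V$ to $W$ amounts to shifting the $\zeta_{jkl}$. By (A.3) and the bound on the number of subjects per pair, the conditional divergence for this step is at most $C\ell^4\sum_{i\in\mathcal I}b^{2\beta}/D_i^2$.

The difference $(\Delta-V)(\cdot,Z_i)$ is zero unless $Z_i\in H$ and $i\notin\mathcal I$, in which case it is $O(b^\beta)$. Given $W$ and the design, the covariance matrix of the responses dominates the identity. By convexity, the divergence for the second step is therefore at most $Cmb^{2\beta}$ for each such subject.

By Pinsker's inequality, the squared conditional total variation distance is at most $C\ell^4\min(1,\Xi)$, where

$$\Xi=\sum_{i:\,Z_i\in H}\frac{b^{2\beta}}{\max(D_i,\sigma)^2}.$$

Truncating each summand at one replaces $\sigma$ by $\bar\sigma$. Bound each truncated summand by a sum over all ordered choices of $\beta$ other subjects in place of the nearest neighbors. Given $Z_i$, their distances from $Z_i$ are independent with densities at most two. Hence

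$$E\min(1,\Xi)\le Cn^{\beta+1}hb^{2\beta}\int_{[0,1]^\beta}\frac{dy}{\max(y_1\cdots y_\beta,\bar\sigma)^2}\le C\ell^{\beta-1}\frac{n^{\beta+1}hb^{2\beta}}{\bar\sigma}.$$

The last step uses $\bar\sigma\ge n^{-C}$ and the density $\log^{\beta-1}(1/y)/(\beta-1)!$ of a product of $\beta$ uniform variables. By (A.2) and the assumption on $\delta$, the last fraction is at most $\ell^{-A/\beta}=\ell^{-\beta-4}$. Thus $\ell^4E\min(1,\Xi)\le C/\ell$. The design has the same law under both means, so averaging over it proves (ii). □

**Proof of Theorem 1.** We use Fano's inequality [18] in the following form. If $M$ is large and each of $M$ laws has divergence at most $(\log M)/16$ from a common law, every test among them has average error probability at least $3/4$.

Put $w(t,z)=G(t,t_0,z)$. By (G1), $w(t_0,z)\ge c$ on some interval. For $h\le n^{-c}$, choose $M\asymp1/h$ disjoint subintervals of it, of length $h$ and with centers $z_k$. Then $\log M\ge c\ell$. Let $\varphi$ be smooth and supported in $(-1/2,1/2)$, with $\varphi(0)=1$. Put $\varphi_k(z)=\varphi\{(z-z_k)/h\}$, and let $c_0>0$ be a small constant.

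The divergence between the models with means $f$ and $0$ is $\frac12E\sum_i\|f\|_i^2$, where

$$\|f\|_i^2=\mathbf f_i^{\mathrm T}(\Sigma_i+I)^{-1}\mathbf f_i,\qquad \mathbf f_i=(f(T_{ij},Z_i))_j,\qquad \Sigma_i=(G(T_{ij},T_{ij'},Z_i))_{j,j'}.$$

We have

$$\|f\|_i^2\le\sum_jf(T_{ij},Z_i)^2,\qquad \|w\|_i^2\le G(t_0,t_0,Z_i)\le C. \tag{A.4}$$

The second bound holds because, given the design, $\|w\|_i^2$ is the variance of the conditional expectation of $U_i(t_0)$ given the responses.

*The sparse term.* Take $h=(\ell/N)^{1/(2\beta+2)}$. The functions $c_0h^\beta\varphi\{(t-1/2)/h\}\varphi_k(z)$ lie in $\mathcal M$ and are $c_0h^\beta$-separated. Their divergences from zero are at most $Cc_0^2Nh^{2\beta+2}=Cc_0^2\ell$. Fano's inequality gives the lower bound $c(\ell/N)^{\beta/(2\beta+2)}$.

*The term $v_n$.* Let $\delta=\min\{(\ell/n)^{\beta/(2\beta+1)},v_n\}$, and take $h,b$ from (A.1). If $\alpha=\beta$, instead choose $b\le1/n$ with $mb^{2\alpha}\le1$. Let $w_b$ be the approximation of $w$ provided by (G1), and define

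$$f_k=c_0\delta\varphi_kw_b,\qquad \widetilde f_k=c_0\delta\varphi_kw.$$

Lemma A.1 and Leibniz's rule give $\|f_k\|_{C^\beta}\le L/2$ for small $c_0$. The $f_k$ have disjoint supports and $f_k(t_0,z_k)\ge c\delta$, so they are $c\delta$-separated. Moreover,

$$\sup_z\|(f_k-\widetilde f_k)(\cdot,z)\|_{C^{\beta+1}}\le Cc_0\delta b^\alpha. \tag{A.5}$$

Apply the second bound of (A.4) to $\widetilde f_k$ and the first to $f_k-\widetilde f_k$. The divergence for $f_k$ is then at most

$$Cc_0^2\,nh\delta^2(1+mb^{2\alpha})\le Cc_0^2\ell,$$

by (A.2) and the choice of $\delta$ and $b$. Fano's inequality gives the lower bound $c\delta$.

*The remaining terms.* These matter only if $\alpha<\beta$. Define $f_k$ and $\widetilde f_k$ as above, now with

$$\delta=\min\left[(\ell/n)^{\beta/(2\beta+1)},\ \ell^{-A}\max\{(n^{\beta+1}/\sigma)^{-\kappa},n^{-\tau}\}\right].$$

Lemma A.2 applies because $\tau<\beta$. By convexity and (A.4), the law with random mean $W+\widetilde f_k$ has divergence at most $Cc_0^2nh\delta^2\le Cc_0^2\ell$ from the law with random mean $W$. Every test among these laws thus has average error at least $3/4$. By (A.5), (A.2) and Lemma A.2(ii), every test among the random means $W+f_k$ has average error at least $3/4-o(1)$.

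Apply this to the test that selects the $f_k$ nearest to $\widehat\mu$. With probability $1-o(1)$, we have $W+f_k\in\mathcal M$ and $\|W\|_\infty=o(\delta)$. On that event, a wrong selection implies $\|\widehat\mu-W-f_k\|_\infty\ge c\delta$. Hence some $\mu\in\mathcal M$ has $P(\|\widehat\mu-\mu\|_\infty\ge c\delta)\ge1/2$.

Since $\ell^{-A}N^{-\kappa}\le v_n$, the largest of the three bounds is the one claimed. □

We turn to the upper bounds. "With high probability" means with probability at least $1-Cn^{-D}$, where $D$ is fixed, sufficiently large and depends only on $\alpha$ and $\beta$. All union bounds involve polynomially many events, and all target accuracies are at least $cn^{-\beta}$. Since $\widehat\mu$ is bounded, bounds with high probability therefore imply bounds in expectation.

Say that a centered variable $\eta$ has *size* $(s_1,s_2)$ if $\|\eta\|_{L^2}\le Cs_1$ and $\|\eta\|_{L^\nu}\le Cs_2\nu^2$ for all $\nu\ge2$. Size $s$ means size $(s,s)$. For independent centered variables $X_i$, Rosenthal's inequality in the form of [15] states that

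$$\Big\|\sum_iX_i\Big\|_{L^\nu}\le C\sqrt\nu\Big(\sum_iEX_i^2\Big)^{1/2}+C\nu\Big\|\max_i|X_i|\Big\|_{L^\nu}.$$

Take $\nu=\ell$ and apply Markov's inequality. For at most $n$ independent variables of size $(s_1,s_2)$ and fixed coefficients $a_i$, we obtain with high probability

$$\Big|\sum_ia_i\eta_i\Big|\le C\big(s_1\|a\|_2\sqrt\ell+s_2\|a\|_\infty\ell^3\big),\qquad \max_i|\eta_i|\le Cs_2\ell^2. \tag{A.6}$$

We also use a consequence of the Chernoff and Hoeffding inequalities. If $n|J|\ge c\ell^4$, then with high probability a given group has $\asymp n|J|$ subjects with $Z_i\in J$. The average over them of a fixed bounded function of a subject's data is then within $o(1)$ of its expectation given $Z_i\in J$.

**Lemma A.3.** *Let $nh\ge\ell^4$. Suppose that the responses of a group are $F(Z_i)+O(h^\beta)+\eta_i$, where $\|F^{(\beta)}\|_\infty\le C$ and, given the covariates, the $\eta_i$ are independent of size $(s_1,s_2)$. With high probability, the windowwise least squares fit estimates $F$ with uniform error at most*

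$$C\{h^\beta+s_1\sqrt{\ell/(nh)}+s_2\ell^3/(nh)\}.$$

*For every bounded $G$, the basic estimator with $h^\beta\asymp r_n(1)$ has risk at most $Cr_n(1)$.*

*Proof.* On each window, the empirical Gram matrix of the Legendre basis is $I+o(1)$. Each fitted coefficient is therefore a combination of $O(nh)$ responses with weights $O\{1/(nh)\}$. The fit reproduces $\mathcal P$, so Taylor's theorem and (A.6) give the first claim.

For $\phi\in\Phi$, we have $\|\phi\|_1\le1$ and $\|\phi\|_\infty\le C/h$. Hence $\operatorname{var}\{Y_i(\phi)\mid Z_i\}\le Cs$, where $s=1+1/(mh)$. Let $k_i$ be the number of times $T_{ij}$ in the support of $\phi$. Given the design, $\|Y_i(\phi)\|_{L^\nu}\le C\sqrt\nu\,k_i/(mh)$. The binomial variable $k_i$ satisfies $\|k_i\|_{L^\nu}\le C(mh+\nu)$. Thus $Y_i(\phi)-\mu_\phi(Z_i)$ has size $(\sqrt s,s)$ given $Z_i$.

Since $\ell s/(nh)\le Cr_n(1)^2$, the first claim gives $\|\widehat\mu_\phi-\mu_\phi\|_\infty\le Cr_n(1)$ for all $\phi\in\Phi$. With the true $\mu_\phi$, formula (2) is a piecewise polynomial projection of $\mu(\cdot,z)$, with error $O(h^\beta)$. At each $t$, at most $\beta$ of the bounded factors $h\phi(t)$ are nonzero. The second claim follows. □

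**Tuning of the refined estimator.** Put $v=\ell^Av_n^*$ for Theorem 2 and $v=v_n$ for Theorem 3, and let $\delta=r_n(v)$. Fix a small $c_1\in(0,1/2]$. If $\delta>c_1(\ell/n)^{\beta/(2\beta+1)}$, then $r_n(1)\le\delta/c_1$ and the basic estimator suffices. We assume the opposite from now on, so that $\delta\ge v$.

Take $h,b$ from (A.1), rounded up to powers of two. Then

$$b/h\le n^{-c},\qquad nh\delta^2\le2c_1^2\ell,\qquad Nh^2\delta^2\ge\ell,\qquad mh\ge1, \tag{A.7}$$

where the last inequality follows from the preceding two. For Theorem 3, $\delta\ge v_n$ and the restriction on $m$ also give

$$Nh\delta^2b^{2\alpha}\ge\ell,\qquad \sigma\le\sqrt2c_1b^\alpha,\qquad nb\ge n\sigma^{1/\alpha}\ge\ell^4. \tag{A.8}$$

In both cases $nh\ge n^c$. For Theorem 2 this follows from $\delta\ge n^{-\tau}$, and for Theorem 3 from (A.7) and (A.8).

Under (G2), we may take $\xi_i\mid Z_i\sim\mathcal N\{0,\Lambda(Z_i)\}$ and write

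$$Y_i(\phi)=\mu_\phi(Z_i)+\Psi_\phi(Z_i)^{\mathrm T}\xi_i+e_i(\phi),\qquad x_i=u(Z_i)+\xi_i+e_i. \tag{A.9}$$

Given $(Z_i,\xi_i)$, the error $e_i(\phi)$ is an average of $m$ independent centered variables. For $\phi\in\Phi$, their $\nu$th absolute moments are at most $\nu!\,h\{C(1+|\xi_i|)/h\}^\nu$ for integers $\nu\ge2$. For $\phi_0,\dots,\phi_d$, the same holds with $h$ replaced by one. Bernstein's inequality and $mh\ge1$ bound the conditional $L^\nu$ norm of $e_i(\phi)$ by $C(1+|\xi_i|)\nu\sigma_\phi$. Hence $e_i(\phi)$ has size $\sigma_\phi$ given $Z_i$.

Suppose for now that Step 1 achieves

$$\|\widehat\Psi_\phi-\Psi_\phi\|_\infty\le C\sigma_\phi\quad\text{for }\phi\in\Phi\cup\{\phi_0\},\qquad \|\vartheta-\theta\|_\infty\le b^\alpha. \tag{A.10}$$

This is trivial when $G$ is known. By (A.9),

$$S_i(\phi)=\mu_\phi(Z_i)-\widehat\Psi_\phi(Z_i)^{\mathrm T}u(Z_i)+\eta_i(\phi), \tag{A.11}$$

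where

$$\eta_i(\phi)=(\Psi_\phi-\widehat\Psi_\phi)(Z_i)^{\mathrm T}\xi_i+e_i(\phi)-\widehat\Psi_\phi(Z_i)^{\mathrm T}e_i.$$

Given the covariates and the output of Step 1, these errors are independent and of size $\sigma_\phi$ in groups 2 and 3. When $G$ is known, this also holds in group 1.

Fix a window $H$, and let $\|\cdot\|_H$ be the supremum norm on it. Let $p_0\in\mathcal P^d$ be the Taylor polynomial of $u$ at its center, and put $f_0=\mu_{\phi_0}-\vartheta^{\mathrm T}(u-p_0)$. On $H$,

$$S(\phi_0)=-\vartheta^{\mathrm T}p_0+f_0+\eta(\phi_0). \tag{A.12}$$

Define

$$[f]=\inf\{b^{-\beta}\|f_1\|_H+\|f_2^{(\beta)}\|_H:\ f=f_1+f_2\}.$$

On any subinterval of $H$ of length $\lambda\ge b$, the function $f$ is uniformly within $C[f]\lambda^\beta$ of an element of $\mathcal P$.

**Lemma A.4.** *Under (A.10), $[f_0]\le C$ and $[\vartheta^{\mathrm T}p]\le C\delta^{-1}\|p\|_H$ for $p\in\mathcal P^d$. If a cell $J\subset H$ with center $z_J$ satisfies $M_J\succeq cb^{2\alpha}I$, then, uniformly in $p$,*

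$$\int|g_J|^2dQ_J\le Cb^{-2\alpha},\qquad \Big|\int g_Jf_0\,dQ_J\Big|\le C\delta,\qquad \int g_J\vartheta^{\mathrm T}p\,dQ_J=p(z_J)+o(1)\|p\|_H.$$

*Proof.* Write $\vartheta=\theta_b+O(b^\alpha)$. For $0\le j\le\beta$, we have $\|(u-p_0)^{(j)}\|_H\le Ch^{\beta-j}$ and $\|p^{(j)}\|_H\le Ch^{-j}\|p\|_H$. Lemma A.1, Leibniz's rule and $b^\alpha h^\beta\asymp b^\beta$ give the first two bounds.

By (4), $g_J$ is orthogonal to $\mathcal P$, $\int g_J\vartheta^{\mathrm T}dQ_J=I$, and $\int|g_J|^2dQ_J=\operatorname{tr}M_J^{-1}\le Cb^{-2\alpha}$. The Cauchy–Schwarz inequality then gives $|\int g_Jf_0\,dQ_J|\le Cb^{\beta-\alpha}\le C\delta$.

For the last claim, let $\|p\|_H=1$ and $\widetilde p=p-p(z_J)$. It suffices to show that $\vartheta^{\mathrm T}\widetilde p$ is within $o(b^\alpha)$ of $\mathcal P$ on $J$. There $|\widetilde p|\le Cb/h=o(1)$, so $(\vartheta-\theta_b)^{\mathrm T}\widetilde p=o(b^\alpha)$. Since $p^{(\beta)}=0$, Lemma A.1 gives

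$$(\theta_b^{\mathrm T}\widetilde p)^{(\beta)}=(\theta_b^{(\beta)})^{\mathrm T}\widetilde p+\sum_{j=1}^{\beta-1}\binom\beta j(\theta_b^{(j)})^{\mathrm T}p^{(\beta-j)}=o(h^{-\beta})\quad\text{on }J.$$

The Taylor remainder of $\theta_b^{\mathrm T}\widetilde p$ on $J$ is therefore $o(b^\beta h^{-\beta})=o(b^\alpha)$. □

**Lemma A.5.** *Suppose that, with high probability, (A.10) holds and every zone of every window satisfies*

$$|\mathcal L_k\{f_0+\eta(\phi_0)\}|\le C\delta,\qquad \mathcal L_k(\vartheta^{\mathrm T}p)=\bar p_k+o(1)\|p\|_H\quad\text{uniformly in }p\in\mathcal P^d, \tag{A.13}$$

*where $\bar p_k$ is an average of values of $p$ in the $k$th zone. Then the refined estimator has risk at most $C\delta$.*

*Proof.* Each coordinate of $\bar p_k$ is a value of the same coordinate of $p$ at some point of the $k$th zone. The zones are at mutual distance at least $ch$, so Lagrange interpolation gives $\|p\|_H\le C\max_k|\bar p_k|$. The linear map $p\mapsto(\mathcal L_k(\vartheta^{\mathrm T}p))_k$, between spaces of dimension $d\beta$, therefore has a bounded inverse.

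By (5), (A.12) and (A.13), $\|\widehat u-p_0\|_H\le C\delta$. Hence $\|\widehat u-u\|_\infty\le C\delta$. Condition on groups 1 and 2. By (A.11), the responses in Step 3 equal $\mu_\phi(Z_i)+O(\delta)+\eta_i(\phi)$. Lemma A.3, $nh\ge n^c$ and (A.7) give

$$\max_{\phi\in\Phi}\|\widehat\mu_\phi-\mu_\phi\|_\infty\le C\{\delta+\sqrt{\ell/(Nh^2)}\}\le C\delta.$$

Formula (2) completes the proof, as in Lemma A.3. □

**Proof of Theorem 2.** We verify (A.13). Here $\vartheta=\theta$, and (G3) gives $M_J\succeq B^{-1}b^{2\alpha}I$. On each cell, $\theta$ is within $Cb^\alpha$ of $\mathcal P^d$, and the Legendre projection is bounded in the supremum norm. Hence $|\theta^\perp|\le Cb^\alpha$ and $|g|\le Cb^{-\alpha}$.

Choose a dyadic $\lambda\ge b$ with $\lambda\asymp\max\{b,\min(\sigma^{1/\beta},1/n)\}$. Then $\lambda^\beta\le C\bar\sigma$ and $h/\lambda\ge n^c$. Put

$$\pi_n=\min(1,n\lambda)^\beta\asymp\min(1,n^\beta\bar\sigma),\qquad n_*=nh\pi_n.$$

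Since $\delta\ge\ell^Av_n^*$ and $A/\beta\ge6$, (A.2) and $nh\ge n^c$ show that each of

$$nhb^{2\beta}/\sigma^2,\qquad nh,\qquad n^{\beta+1}hb^{2\beta}/\sigma,\qquad n^{\beta+1}hb^\beta$$

is at least $\ell^6$. It follows that $n_*b^{2\beta}/\bar\sigma^2\ge c\ell^6$, and so

$$n_*\ge c\ell^6,\qquad b^{-\alpha}\bar\sigma\,n_*^{-1/2}\le C\delta\ell^{-3}. \tag{A.14}$$

A block is active with probability at least $c\pi_n$. For $n\lambda\le1$, this follows by considering the event that each of its zones contains exactly one group 1 covariate. For larger $\lambda$ it follows by monotonicity. The expected number of active blocks in a zone of $H$ is thus at least $c\pi_nh/\lambda$. This is at least $cn_*$ if $n\lambda\le1$, and at least $n^c$ otherwise.

The activity indicators are increasing functions of disjoint sets of multinomial counts. They are therefore negatively associated and obey Chernoff's bounds [7]. With high probability, $|\mathcal A|\ge ch\pi_n$ and at least $cn_*$ group 2 covariates fall in $\mathcal A$. Given group 1 and the indices of these subjects, their covariates are independent and uniform on $\mathcal A$.

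Interpolation at separated nodes is bounded in the supremum norm, so $|f-\Pi f|\le C[f]\bar\sigma$ on $\mathcal A$. Also $\int_{\mathcal A}g\,\Pi f=0$, because $g$ is orthogonal to $\mathcal P$ on every cell. For each fixed $f$, Hoeffding's inequality and (A.14) give, with high probability,

$$\Big|\mathcal L_kf-\frac1{|\mathcal A|}\int_{\mathcal A}gf\Big|\le Cb^{-\alpha}[f]\bar\sigma\sqrt{\ell/n_*}\le C[f]\delta\ell^{-5/2}.$$

Apply this to $f_0$, and to $\theta^{\mathrm T}p$ for $p$ in the Legendre basis of $\mathcal P^d$ on $H$. Lemma A.4 then yields $|\mathcal L_kf_0|\le C\delta$ and the second part of (A.13).

It remains to bound $\mathcal L_k\eta(\phi_0)$. By (A.6) and (A.14), the group 2 errors contribute at most

$$Cb^{-\alpha}\sigma\{\sqrt{\ell/n_*}+\ell^3/n_*\}\le C\delta.$$

The piecewise polynomial $\Pi\eta(\phi_0)$ depends only on group 1, and it is bounded by $C\sigma\ell^2$ with high probability. Its integral against $g$ vanishes. By Hoeffding's inequality, it contributes at most $Cb^{-\alpha}\sigma\ell^2\sqrt{\ell/n_*}\le C\delta$. Lemma A.5 completes the proof. □

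**Proof of Theorem 3.** We first verify (A.10). Put $\widetilde x_i=(1,x_i^{\mathrm T})^{\mathrm T}$ and $\Theta=(\mu_\phi-\Psi_\phi^{\mathrm T}u,\ \Psi_\phi^{\mathrm T})^{\mathrm T}$. By (A.9),

$$Y_i(\phi)=\Theta(Z_i)^{\mathrm T}\widetilde x_i+e_i(\phi)-\Psi_\phi(Z_i)^{\mathrm T}e_i.$$

Lemma A.1 and Leibniz's rule show that $\Theta$ is $\alpha$-smooth. On each bin, it is therefore within $C\sigma_\phi$ of some $\Theta_0\in\mathcal P^{d+1}$. By (A.8), the bin has length at least $c\ell^4/n$.

Let $P$ be the vector of Legendre polynomials on the bin. The normalized Gram matrix of (3) is the average of the bounded matrices

$$\frac{\widetilde x_i\widetilde x_i^{\mathrm T}}{|\widetilde x_i|^2}\otimes P(Z_i)P(Z_i)^{\mathrm T}.$$

The conditional expectation of the first factor given $Z_i$ is at least $cI$. Indeed, this holds with $x_i$ replaced by $u(Z_i)+\xi_i$, whose density is bounded below on the unit ball. The factor is Lipschitz in $x_i$, and $E(|e_i|\mid Z_i)\le C\sigma=o(1)$ by (A.7). Hence, with high probability, the Gram matrix has a bounded inverse.

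By the normal equations, the fitted coefficients differ from those of $\Theta_0$ by at most

$$C\operatorname{ave}_i\frac{|Y_i(\phi)-\Theta_0(Z_i)^{\mathrm T}\widetilde x_i|}{|\widetilde x_i|}\le C\sigma_\phi+C\operatorname{ave}_i\{|e_i(\phi)|+|e_i|\},$$

where the averages run over group 1 in the bin. The last average has at least $c\ell^4$ terms and conditional expectation $O(\sigma_\phi)$. Applying (A.6) to its centered terms bounds it by $C\sigma_\phi$. This proves the first part of (A.10), with a constant independent of $c_1$. By (A.8), $\|\vartheta-\theta\|_\infty\le Cc_1b^\alpha$, which gives the second part for small $c_1$.

Next, fix a cell $J$ with Legendre vector $P$. Let $\theta^\perp$ be the residual of $\theta$ under the uniform distribution on $J$. The vector $(P,b^{-\alpha}\theta^\perp)$ is bounded. By (G3), its Gram matrix under that distribution is block diagonal and at least $cI$. Since $nb\ge\ell^4$, its Gram matrix under the empirical measure $Q_J$ is at least $cI/2$ with high probability. Thus

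$$\|a^{\mathrm T}\theta-q\|_{L^2(Q_J)}\ge cb^\alpha\qquad\text{for all }|a|=1,\ q\in\mathcal P.$$

For small $c_1$, the same holds for $\vartheta$ with a smaller constant. Hence $M_J\succeq cb^{2\alpha}I$. Averaging Lemma A.4 over the cells of a zone gives $|\mathcal L_kf_0|\le C\delta$ and the second part of (A.13).

Within a cell, the squared weights of the average of $g_J(Z_i)y_i$ sum to at most $Cb^{-2\alpha}/(nb)$. A zone has $\asymp h/b$ cells, so the coefficients $a$ of each coordinate of $\mathcal L_k$ satisfy

$$\|a\|_2\le Cb^{-\alpha}(nh)^{-1/2},\qquad \|a\|_\infty\le C(b/h)^{1/2}b^{-\alpha}(nh)^{-1/2}.$$

By (A.6)–(A.8), $|\mathcal L_k\eta(\phi_0)|\le Cb^{-\alpha}\sqrt{\ell/(Nh)}\le C\delta$ with high probability. Lemma A.5 gives the upper bound. The matching lower bound is Theorem 1. □

**Proof of Proposition 1.** Let $\theta_b$ be the sum of the terms of (6) with $K^j\le1/b$. Summing geometric series gives $\|\theta-\theta_b\|_\infty\le Cb^\alpha$ and $\|\theta_b^{(\beta)}\|_\infty\le Cb^{\alpha-\beta}$. Since $G(t,1/2,z)=\Psi(t,z)$, condition (G1) holds with $t_0=1/2$. Condition (G2) holds with $d=1$, $\Lambda=1$ and $\phi_1(t)=2\sin\pi t$.

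Take $\phi_0(t)=2\cos\pi t$, so that $\Psi_{\phi_0}=\theta$. Consider a $K$-adic interval of length $K^{-j}$, with its normalized $L^2$ norm. The $j$th term of $\theta$ has distance $c_\beta K^{-j\alpha}$ from $\mathcal P$, where $c_\beta>0$ depends only on $\beta$. The later terms sum to at most $K^{-j\alpha}/(K^\alpha-1)$ in absolute value. By Taylor's theorem, the sum of the earlier terms is within $(2\pi)^\beta K^{-j\alpha}/(K^{\beta-\alpha}-1)$ of $\mathcal P$. For large $K$, the distance from $\theta$ to $\mathcal P$ is therefore at least $c_\beta K^{-j\alpha}/2$. Every interval $J$ contains a $K$-adic interval of length at least $|J|/(2K)$, so (G3) holds for a suitable $B$.

Now fix the smoother, including its rules for the weights and bandwidths. With the same mean, design, errors and standard normal $\xi_i$, generate three data sets from

$$U_i^\pm(t)=\xi_i\{\sin\pi t\pm\theta(Z_i)\cos\pi t\},\qquad U_i^0(t)=\xi_i\sin\pi t.$$

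The smoother is linear in the responses, so $\widehat\mu^0=(\widehat\mu^++\widehat\mu^-)/2$. The covariance of $U^0$ satisfies (G1) with $\alpha=\beta$, in which case $v_n=1$. Theorem 1 therefore gives

$$\sum_\pm\ \sup_{\mu\in\mathcal M}P\{\|\widehat\mu^\pm-\mu\|_\infty\ge c\,r_n(1)\}\ge\frac12.$$

The reflection $t\mapsto1-t$ exchanges $U^+$ and $U^-$, preserves $\mathcal M$ and the design law, and commutes with the smoother. The two suprema are thus equal, and each is at least $1/4$. □

**Proof of Corollary 1.** Direct calculation shows that $\tau-\beta/(2\beta+1)$ has the sign of $(2\beta+3)(\beta-\alpha)-\beta$, which is the sign of $\alpha^*-\alpha$. Since $v_n^*\ge n^{-\tau}$, part (i) follows from Theorem 1 and Lemma A.3.

For part (ii), take the covariance of Proposition 1. When $m$ exceeds a sufficiently large power of $n$, we have $v_n^*=n^{-\tau}$ and the sparse term in $r_n$ is negligible. Theorems 1 and 2 then give $c\ell^{-A}n^{-\tau}\le R_n(G)\le C\ell^An^{-\tau}$. □
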